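# HOW MUCH CAN BE GAINED BY CHOOSING THE INTENSITIES IN THE PILE-UP MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the pile-up model, each of $n$ pulses releases a random number of variables with density $f$, and only their minimum is recorded. Here the experimenter chooses the law of this number, possibly in the light of earlier data. For power-weighted Hölder classes, which allow a pole at the origin or a heavy left tail, the minimax integrated squared risk over all designs with expected total count at most $B\ge n$ is determined up to constants. It is the sum of the risk for unlimited $B$ and the risk of $B$ direct observations. On ordinary Hölder balls no design improves the usual rate. On the weighted classes, pile-up data can beat direct data by a power of $n$. For unlimited $B$ and smoothness below a given bound, a two-stage design attains the optimal rate without knowing the class. In the parameter range where this rate is polynomially slower than the usual one, every design fixed in advance loses a logarithmic factor in adapting.

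**Keywords.** Adaptive density estimation. Biased data. Minimax lower bounds. Pile-up model. Sequential design. Weighted estimators.

## 1. Introduction

Comte and Rebafka (2016) estimate a density $f$, with cumulative distribution function (cdf) $F$, from a sample whose cdf is

$$G(x)=H(F(x)),\tag{1}$$

for a known link $H$. Their main example is the pile-up model of time-resolved fluorescence. A laser pulse releases a random number $N$ of photons and only the first arrival is timed, so that $H(u)=1-\mathbb E(1-u)^N$. For bounded densities, and links with $H'$ bounded above and below and $H''$ bounded, their adaptive weighted estimators attain the direct-data rate $n^{-2\beta/(2\beta+1)}$ for smoothness $\beta$.

In that theory the bias is only a cost. The variance term carries the factor $\|w\|_2^2\ge1$, where $w=(H^{-1})'$, and the few simulations in which the risk falls as the intensity grows are reported as counter-intuitive (their Section 5.5). But the intensity is set by the experimenter. We ask how far the risk can be lowered when it is chosen as well as possible, pulse by pulse.

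The closest earlier work is Rebafka et al. (2011), where a single intensity is chosen to minimize a parametric Cramér–Rao bound. For single-photon ranging, Gupta et al. (2019) optimize the flux, and Jorgensen and Johnson (2026a,b) study information bounds and gating under dead time. Recording only the extreme of each group is also known as nomination sampling, see Willemain (1980) and Boyles and Samaniego (1986). Sequential designs for nonparametric regression are treated by Castro et al. (2005) and Bull (2013). For direct data, the effect of heavy tails on density estimation is described by Juditsky and Lambert-Lacroix (2004) and Goldenshluger and Lepski (2014), and that of unbounded densities by Birgé (2014). We know of no nonparametric minimax result for pile-up data in which the design is optimized.

We work with Hölder classes that allow a pole at the origin or a heavy left tail, and we answer three questions.

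1. *Can biased data give a faster rate than direct data?* They can, already in the i.i.d. model (1). For twice differentiable densities with a pole of order $x^{-2/5}$, direct data give the squared risk $n^{-1/3}$, and the pile-up link $H(u)=u^{1/3}$ gives $n^{-4/5}$ (Theorem 4.1).

2. *Where does the gain stop?* We prove a lower bound for all count laws and all sequential rules under a budget on the expected total count. It holds even if the counts are observed. A Poisson design with unobserved counts attains it up to a constant, for all values of the class parameters (Theorem 4.2). By contrast, a single Poisson intensity improves a polynomially slow direct rate by only a logarithmic factor (Proposition 4.2).

3. *Can the best design be found from the data?* Without a budget constraint, a two-stage procedure satisfies an oracle inequality and attains the optimal rate, for smoothness below a given bound (Theorem 5.1). Designs fixed in advance cannot do so in general (Theorem 5.2).

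Several tools are classical. Our Poisson weights are those of the Nelson–Aalen estimator (Aalen, 1978), which is closely related to the correction of Coates (1968). The selection criterion is a penalized contrast in the manner of Barron et al. (1999), and pulses are allotted by the rule of Neyman (1934). The lower bound uses Assouad's method with the chain rule for divergences, as Arias-Castro et al. (2013) do in adaptive sensing.

Section 2 describes the designs and the classes. Section 3 defines the estimators and gives first risk bounds. Section 4 contains the minimax rates and Section 5 the data-driven choice of the design. Section 6 concludes, and the proofs are in Section 7.

## 2. Model and assumptions

**2.1. Notations.** The norm and inner product of $\mathbb L^2(\mathbb R)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. For $\beta>0$, let $l$ be the largest integer smaller than $\beta$, and put

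$$[h]_\beta=\sup_{t\ne t'}\frac{|h^{(l)}(t)-h^{(l)}(t')|}{|t-t'|^{\beta-l}},\qquad q=\frac{2\beta}{2\beta+1}.$$

An integer $r\ge0$ is fixed throughout, and $\beta\le r+1$. The letters $c,C$ denote positive constants. They may depend on $r$, on the class parameters and on the integer $m$ below, but not on $n$, $B$, $k$, $f$ or the intensities. We write $a\asymp b$ if $cb\le a\le Cb$. Rate statements are for $n$ large enough.

**2.2. The pile-up model with chosen intensities.** Let $(Y_{i,j})$ be i.i.d. with density $f$. The observations are

$$Z_i=\min\{Y_{i,1},\dots,Y_{i,N_i}\},\qquad i=1,\dots,n,$$

with $Z_i=+\infty$ if $N_i=0$. Let $U$ be an auxiliary random element with known law, independent of the $Y_{i,j}$.

A *design* specifies each $N_i\in\{0,1,2,\dots\}$ as a measurable function of $(U,Z_1,\dots,Z_{i-1})$. It is *nonsequential* if the $N_i$ depend on $U$ only. It has *budget* $B\in[n,\infty]$ on a class if $\mathbb E_f\sum_iN_i\le B$ for every $f$ in the class. An estimator is a measurable function of $(U,Z_1,\dots,Z_n)$.

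The lower bounds are proved in this generality. The upper bounds use only the two following schemes and never use the counts.

*Poisson pulses.* Given the earlier observations, $N_i$ is Poisson with a chosen mean $\mu_i$, called the intensity. The conditional survival function of $Z_i$ is $e^{-\mu_iF}$. Empty pulses are kept.

*Power links.* For an integer $m\ge1$, the $N_i$ are i.i.d. with generating function $1-(1-z)^{1/m}$ (Sibuya, 1979). This is model (1) with $H(u)=u^{1/m}$. The case $m=1$ gives direct data, and $\mathbb EN_1=\infty$ for $m\ge2$.

For a pile-up link, $\sup H'=\mathbb EN_1$. The assumption $H'\le d$ of Comte and Rebafka (2016) therefore amounts to the budget $B=dn$.

**2.3. Classes of densities.** We treat two settings together.

- **(P)** The density $f$ is supported by $(0,\infty)$ and estimated on $A=(0,1]$. Put $x_k=2^{-k}$ and $\tau=2\gamma-1$, where $\gamma>1/2$.
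- **(T)** The density $f$ is estimated on $A=(-\infty,-1]$. Put $x_k=-2^k$ and $\tau=2\gamma+1$, where $\gamma>0$.

Setting (P) is that of lifetimes. After a change of sign, (T) describes the largest of a random number of insurance claims.

In both cases $A$ is the union of the *blocks* $I_k=(x_{k+1},x_k]$, $k\ge0$. Write $\ell_k$ for the length of $I_k$, and put $f_k=f\mathbb 1_{I_k}$ and $M_k=F(x_k)$. For $\delta\ge0$ and $L>0$, the class $\mathcal F=\mathcal F(\beta,\gamma,\delta,L)$ consists of the densities whose rescaled pieces

$$h_k(t)=2^{k\gamma}\ell_k\,f(x_{k+1}+\ell_kt),\qquad 0<t<1,$$

satisfy

$$h_k\le L,\qquad [h_k]_\beta\le L2^{k\delta\beta},\qquad k\ge0.\tag{2}$$

So block $k$ has mass at most $L2^{-k\gamma}$, and $f$ can make about $2^{k\delta}$ oscillations of full amplitude on it. For $f\in\mathcal F$,

$$M_k\le C2^{-k\gamma},\qquad 2^{-2k\gamma}/\ell_k\asymp2^{-k\tau},\qquad\|f_k\|^2\le C2^{-k\tau}.\tag{3}$$

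**Example 1.** In (P), take $\delta=0$. A density with $|f^{(j)}(x)|\le L'x^{\gamma-1-j}$ on $(0,1]$ for $0\le j\le\lceil\beta\rceil$ belongs to $\mathcal F$ for a suitable $L$. This covers the Gamma and Weibull densities with shape $\gamma$.

**Example 2.** In (T), take $\delta=1+(1+\gamma)/\beta$. Then $\mathcal F$ contains all densities with $[f]_\beta\le L$ on $\mathbb R$ and $f(x)\le L|x|^{-1-\gamma}$ on $A$.

## 3. Density estimators: definition and first risk bounds

**3.1. Estimation strategies.** For $D\in\{1,2,4,\dots\}$, cut $I_k$ into $D$ equal cells. Let $S_{k,D}$ be the space of functions that vanish outside $I_k$ and are polynomials of degree at most $r$ on each cell, and let $S_{k,0}=\{0\}$. These spaces are nested.

Denote by $\Pi_{k,D}$ the orthogonal projection on $S_{k,D}$ and by $\Pi_{k,D}(x,y)$ its kernel. The Legendre basis shows that, with $\Phi=(r+1)^2$,

$$|\Pi_{k,D}(x,y)|\le\frac{\Phi D}{\ell_k}\,\mathbb 1\{x\text{ and }y\text{ lie in the same cell}\}.\tag{4}$$

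From a batch of $p$ Poisson pulses of intensity $\mu$, with order statistics $Z_{(i)}$, we estimate $f_k$ by

$$\hat f_{k,D}(x)=\sum_{i:\,Z_{(i)}\in I_k}\frac{\Pi_{k,D}(x,Z_{(i)})}{\mu(p-i+1)}.\tag{5}$$

From $n\ge m$ observations under the link $u^{1/m}$, we use

$$\hat f^{\,\mathrm{pow}}_{k,D}(x)=\sum_{i=m}^n\frac{\binom{i-1}{m-1}}{\binom nm}\,\Pi_{k,D}(x,Z_{(i)}).\tag{6}$$

Both are versions of the weighted projection estimator of Comte and Rebafka (2016), with slightly modified weights. An estimator of $f\mathbb 1_A$ is obtained by summing over the blocks.

**3.2. Risk on one block.**

**Proposition 3.1.** *Assume that $f_k$ is square integrable.*

*(i) For $p\ge1$ and $\mu>0$,*

$$\mathbb E\|\hat f_{k,D}-f_k\|^2\le\|f_k-\Pi_{k,D}f_k\|^2+\frac{6\Phi D}{\ell_k}\,\frac{M_ke^{\mu M_k}}{\mu p}.$$

*(ii) For $n\ge m$,*

$$\mathbb E\|\hat f^{\,\mathrm{pow}}_{k,D}-f_k\|^2\le\|f_k-\Pi_{k,D}f_k\|^2+\frac{\Phi D}{\ell_k}\,M_k\Big[\Big(M_k^{1/m}+\frac mn\Big)^m-M_k\Big].$$

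At $\mu=1/M_k$, the variance bound in (i) is proportional to $M_k^2$, whereas for direct data it is proportional to $M_k$. This is the source of the gain. To express it on $\mathcal F$, put

$$\psi_k(\nu)=2^{-k\tau}\min\big\{1,(2^{k\delta}/\nu)^q\big\},\qquad\psi_k(0)=2^{-k\tau}.\tag{7}$$

**Corollary 3.1.** *For a suitable deterministic $D$, the maximal risk on block $k$ over $\mathcal F$ is at most*

- *$C\psi_k(p\mu2^{-k\gamma})$ for the estimator (5), if $\mu\le2^{k\gamma}$;*
- *$C\psi_k(pe^{-\mu})$ for the estimator (5), if $\mu>2^{k\gamma}$;*
- *$C\psi_k(n2^{-k\gamma/m})$ for the estimator (6).*

## 4. Minimax rates

**4.1. A lower bound for all designs.** The next result shows that $\nu$ observations in $I_k$ cannot give a risk of smaller order than $\psi_k(\nu)$, however they were obtained.

**Proposition 4.1.** *There are constants $c_1\in(0,1/2]$ and $c_2>0$, depending only on $r,\gamma,L$, with the following property. Let $\mathcal K$ be a finite set of block indices and let $\nu_k>0$ for $k\in\mathcal K$. There is a finite set $\mathcal F_0\subset\mathcal F$, whose members satisfy $F(x_k)=c_12^{-k\gamma}$ for all $k\ge0$, such that for every design and every estimator*

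$$\max_{f\in\mathcal F_0}\mathbb E_f\|\hat f-f\mathbb 1_A\|^2\ge c_2\sum_{k\in\mathcal K}\psi_k(\nu_k)\,\mathbb 1\{\bar\nu_k\le\nu_k\}.$$

*Here $\bar\nu_k$ is the average over $f\in\mathcal F_0$ of $\mathbb E_f\#\{i:Z_i\in I_k\}$.*

**4.2. Power links.** For $\kappa\ge0$ and $t\ge2$, define

$$\rho_\kappa(t)=\begin{cases}t^{-q}&\text{if }\tau>q\kappa,\\ t^{-q}\log t&\text{if }\tau=q\kappa,\\ t^{-\tau/\kappa}&\text{if }\tau<q\kappa,\end{cases}\qquad\qquad\rho_\kappa(\infty)=0.$$

**Theorem 4.1.** *For $n$ i.i.d. observations from model (1) with $H(u)=u^{1/m}$,*

$$\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E_f\|\hat f-f\mathbb 1_A\|^2\asymp\rho_{\delta+\gamma/m}(n).$$

The case $m=1$ gives the direct-data rate $\rho_{\delta+\gamma}(n)$, which serves as the benchmark. Whenever $\tau<q(\delta+\gamma)$, every $m\ge2$ improves it by a power of $n$.

**4.3. The best design.** Let $\mathcal R(n,B)$ be the infimum of $\sup_{f\in\mathcal F}\mathbb E_f\|\hat f-f\mathbb 1_A\|^2$ over all estimators and all designs with $n$ pulses and budget $B$. Put

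$$\rho^*(n)=\begin{cases}\rho_\delta(n)&\text{if }\tau\ne q\delta,\\ n^{-q}(\log n)^{1+q}&\text{if }\tau=q\delta.\end{cases}$$

**Theorem 4.2.** *Uniformly in $B\in[n,\infty]$,*

$$\mathcal R(n,B)\asymp\rho^*(n)+\rho_{\delta+\gamma}(B).$$

*The order is attained by the estimators (5), with Poisson pulses whose intensities are deterministic and depend on $n$, $B$ and the class.*

Away from the two critical values of $\tau$, this reads

$$\mathcal R(n,B)\asymp n^{-2\beta/(2\beta+1)}+n^{-\tau/\delta}+B^{-\tau/(\delta+\gamma)},$$

the middle term being absent if $\delta=0$. The first term is the usual rate. The second comes from blocks on which $f$ can make more than $n$ oscillations. The third is the rate of $B$ direct observations. When it dominates, recording one photon per pulse is as good, in order, as recording $B$ photons.

**Remark 4.1.** The densities used in the lower bound can be taken in the smaller class described in Example 2, so the rates hold for that class too. In (P), with $\gamma=\beta+1$ and $\delta=0$, they can be taken bounded and in the ordinary Hölder ball $\{[f]_\beta\le L\}$. Hence no design improves the rate $n^{-2\beta/(2\beta+1)}$ of Comte and Rebafka (2016) on that ball. Both facts are checked at the end of Section 7.3.

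**4.4. A single intensity.** Let $\mathcal R_\mu(n)$ be the minimax risk over $\mathcal F$ when all $n$ pulses are Poisson with intensity $\mu$.

**Proposition 4.2.** *Assume $\tau<q(\delta+\gamma)$. There is $c_*>0$ such that, uniformly in $1\le\mu\le c_*\log n$,*

$$\mathcal R_\mu(n)\asymp(n\mu)^{-\tau/(\delta+\gamma)}.$$

*Moreover, $\inf_{\mu>0}\mathcal R_\mu(n)\asymp(n\log n)^{-\tau/(\delta+\gamma)}$.*

On these classes the order of the risk thus decreases with the intensity, up to intensities of order $\log n$. The table collects the results for Example 1 with $\beta=2$ and $\gamma=3/5$.

| Data | Minimax risk |
|---|---|
| Direct, or Poisson with fixed $\mu\ge1$ | $n^{-1/3}$ |
| Best single intensity | $(n\log n)^{-1/3}$ |
| Link $u^{1/2}$ | $n^{-2/3}$ |
| Link $u^{1/3}$ | $n^{-4/5}$ |
| Best design with budget $B$ | $n^{-4/5}+B^{-1/3}$ |

In Example 2, direct data give the rate $n^{-q}$ exactly when $\gamma>1/(2\beta)$. The best design with unlimited budget gives it exactly when $\gamma>1/(4\beta)$.

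## 5. Design and model selection

**5.1. A two-stage procedure.** The design of Theorem 4.2 depends on the class. We now choose it from the data, with no budget constraint. A pilot experiment spread over all intensities can be too small to estimate $f$ at the optimal rate. It does suffice to estimate the squared norms of the projections of $f$, because such functionals are easier to estimate than the density itself (Bickel and Ritov, 1988).

Let $K=\lceil\log^2n\rceil$ and $p=\lfloor n/(6K+6)\rfloor$. Let $\mathcal D$ be the set of vectors $\mathbf D=(D_0,\dots,D_{K-1})$ with entries in $\{0,1,2,4,\dots\}\cap[0,n]$, and put $f_{\mathbf D}=\sum_{k<K}\Pi_{k,D_k}f_k$.

*Stage 1.* At each intensity $1,2,4,\dots,2^K$, take three batches of $p$ pulses. For $k<K$, let $\hat\mu_k$ be the largest of these intensities at which at least a quarter of the first batch exceeds $x_k$, with $\hat\mu_k=1$ if there is none. Let $\hat f^{(2)}_{k,D}$ and $\hat f^{(3)}_{k,D}$ be the estimators (5) computed from the second and third batches of intensity $\hat\mu_k$. Put

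$$\sigma_k=\frac1{\hat\mu_k\sqrt{\ell_k}},\qquad V(\mathbf D)=\frac1n\Big(\sum_{k<K}\sigma_k\sqrt{D_k}\Big)^2,$$

and select

$$\hat{\mathbf D}\in\arg\min_{\mathbf D\in\mathcal D}\Big\{-\sum_{k<K}\big\langle\hat f^{(2)}_{k,D_k},\hat f^{(3)}_{k,D_k}\big\rangle+3V(\mathbf D)\Big\}.\tag{8}$$

*Stage 2.* For each $k$ with $\hat D_k>0$, take a new batch of

$$n_k=\Bigg\lceil\frac n4\,\frac{\sigma_k\hat D_k^{1/2}}{\sum_{j<K}\sigma_j\hat D_j^{1/2}}\Bigg\rceil$$

pulses of intensity $\hat\mu_k$, and compute $\hat f_{k,\hat D_k}$ from it. Let $\tilde f$ be the sum of these estimators. The two stages use at most $3n/4+K$ pulses, which is at most $n$ for large $n$.

**Theorem 5.1.** *There are a numerical constant $n_0$ and a constant $C$, depending only on $r$, such that in both settings, for $n\ge n_0$ and every density with $f\mathbb 1_A\in\mathbb L^2$,*

$$\mathbb E\|\tilde f-f\mathbb 1_A\|^2\le C\min_{\mathbf D\in\mathcal D}\Bigg\{\|f\mathbb 1_A-f_{\mathbf D}\|^2+\frac1n\bigg(\sum_{k<K}M_k\sqrt{\frac{D_k}{\ell_k}}\bigg)^2\Bigg\}+C\big(1+\|f\mathbb 1_A\|^2\big)\frac{\log^5n}n.\tag{9}$$

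*Consequently, for every class $\mathcal F$ with $\beta\le r+1$,*

$$\sup_{f\in\mathcal F}\mathbb E\|\tilde f-f\mathbb 1_A\|^2\le C'\rho^*(n).$$

*The constant $C'$ depends on the class, and is bounded on compact sets of parameters on which $\tau\ne q\delta$.*

The variance term in (9) is the infimum of $\sum_kM_k^2D_k/(\ell_k\nu_k)$ over positive $\nu_k$ with sum $n$. The oracle therefore chooses the allocation of the pulses as well as the model. No bound on $\sup f$ is required.

**5.2. One stage is not enough.**

**Theorem 5.2.** *Fix the setting, $\gamma$, $L$, numbers $0<\delta_1<\delta_2$ and a map $\delta\mapsto\beta(\delta)\in(0,r+1]$. There is $c>0$ such that, for $n$ large enough, every nonsequential design, whatever its budget, and every estimator satisfy*

$$\sup_{\delta\in[\delta_1,\delta_2]}\Big(\frac n{\log n}\Big)^{\tau/\delta}\sup_{f\in\mathcal F(\beta(\delta),\gamma,\delta,L)}\mathbb E_f\|\hat f-f\mathbb 1_A\|^2\ge c.$$

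Suppose that $\beta(\cdot)$ is continuous and that $\tau<q\delta$ on $[\delta_1,\delta_2]$. Then $\tilde f$ attains $n^{-\tau/\delta}$ uniformly in $\delta$, while any nonsequential design loses the factor $(\log n)^{\tau/\delta}$ at some $\delta$. This applies to Example 2 when $\gamma$ is known and $\beta$ ranges over a nondegenerate compact interval below $1/(4\gamma)$.

## 6. Conclusion

The rate of Comte and Rebafka (2016) cannot be improved on ordinary Hölder balls by any choice of the counts. When a pole or a heavy left tail slows down direct estimation by a power of $n$, pile-up removes part or all of the loss, and Theorem 4.2 gives the exact order for every budget. With an unlimited budget, two stages suffice to reach this order adaptively, and one stage does not always suffice.

Polynomial gains require a mean count per pulse that is at least a power of $n$, and the adaptive procedure uses intensities up to $2^K$. Arrival times are assumed to be measured exactly. The results concern orders of magnitude, and we do not claim that they explain the small decreases of risk in the simulations of Comte and Rebafka (2016), whose densities are bounded and light-tailed.

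## 7. Appendix

### 7.1. Proof of Proposition 3.1

*Proof of (i).* Let $R(x)=\#\{i\le p:Z_i\ge x\}$, a binomial variable with parameters $p$ and $e^{-\mu F(x)}$. Each $Z_i$ has hazard rate $\mu f$, so the counting process $x\mapsto\#\{i:Z_i\le x\}$ has intensity $\mu Rf$.

Integrals of bounded predictable processes against the compensated counting process are centred. The covariance of two such integrals is the expected integral of the product of the integrands against the intensity (Andersen et al., 1993, Chapter II). Since $R(Z_{(i)})=p-i+1$ for finite $Z_{(i)}$, we obtain for $\varphi\in S_{k,D}$

$$\langle\hat f_{k,D},\varphi\rangle=\langle f_k,\varphi\rangle-\langle f_k\mathbb 1_{\{R=0\}},\varphi\rangle+\xi(\varphi).\tag{10}$$

Here $\xi(\varphi)$ is the compensated integral of $\varphi\mathbb 1_{\{R>0\}}/(\mu R)$. It is centred, and

$$\mathbb E[\xi(\varphi_1)\xi(\varphi_2)]=\int\varphi_1\varphi_2f\eta,\qquad\eta(x)=\mathbb E\,\frac{\mathbb 1\{R(x)>0\}}{\mu R(x)}\le\frac{2e^{\mu F(x)}}{\mu p}.\tag{11}$$

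The last bound uses $1/R\le2/(R+1)$ for $R\ge1$ and the binomial inequality $\mathbb E[1/(R(x)+1)]\le e^{\mu F(x)}/p$.

Summing (11) over an orthonormal basis of $S_{k,D}$ and using (4) gives

$$\sum_\varphi\mathbb E\,\xi(\varphi)^2\le\frac{\Phi D}{\ell_k}\,\frac{2M_ke^{\mu M_k}}{\mu p}.$$

Next, $\mathbb P(R(x)=0)\le\mathbb E[1/(R(x)+1)]\le e^{\mu F(x)}/p$. By (4) again,

$$\mathbb E\|\Pi_{k,D}(f_k\mathbb 1_{\{R=0\}})\|^2\le\frac{\Phi D}{\ell_k}\,\mathbb E\Big(\int f_k\mathbb 1_{\{R=0\}}\Big)^2\le\frac{\Phi D}{\ell_k}\,\frac{M_k}p\int f_ke^{\mu F}\le\frac{\Phi D}{\ell_k}\,\frac{M_ke^{\mu M_k}}{\mu p}.$$

Pythagoras' theorem and $(a+b)^2\le2a^2+2b^2$ give (i).

*Proof of (ii).* For a subset $S\subset\{1,\dots,n\}$ of size $m$, put $X_S=\max_{i\in S}Z_i$. Its cdf is $G^m=F$. The estimator (6) is the average of $\Pi_{k,D}(\cdot,X_S)$ over all such $S$, so its mean is $\Pi_{k,D}f_k$. Its integrated variance is the average over pairs $(S,S')$ of

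$$\mathbb E\,\Pi_{k,D}(X_S,X_{S'})-\|\Pi_{k,D}f_k\|^2.$$

This vanishes if $S$ and $S'$ are disjoint. If $|S\cap S'|=j\ge1$, it is at most $\Phi D\ell_k^{-1}G(x_k)^{2m-j}$, by (4). The proportion of pairs with $|S\cap S'|=j$ is at most $\binom mj(m/n)^j$. Summing over $j$, with $G(x_k)=M_k^{1/m}$, gives (ii). □

### 7.2. Proof of Corollary 3.1

Taylor's formula on each cell and (2) give, for $D\ge1$,

$$\|f_k-\Pi_{k,D}f_k\|^2\le C2^{-k\tau}(2^{k\delta}/D)^{2\beta}.$$

Put $D_k(\nu)=0$ if $\nu<2^{k\delta}$. Otherwise let $D_k(\nu)$ be the largest power of two not exceeding $2^{k\delta}(\nu2^{-k\delta})^{1/(2\beta+1)}$. Then $D_k(\nu)\le\nu$ and, with the convention $0/0=0$,

$$\|f_k-\Pi_{k,D_k(\nu)}f_k\|^2+2^{-k\tau}\frac{D_k(\nu)}\nu\le C\psi_k(\nu).\tag{12}$$

It remains to check that, for the stated values of $\nu$, the variance terms of Proposition 3.1 are at most $C2^{-k\tau}D/\nu$ whenever $\nu\ge1$.

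If $\mu\le2^{k\gamma}$, this follows from (3), because $\mu M_k\le C$. If $\mu>2^{k\gamma}$, use $e^{\mu M_k}\le e^\mu$ and $M_k/\mu\le C2^{-2k\gamma}$.

For the estimator (6), the condition $\nu=n2^{-k\gamma/m}\ge1$ gives $M_k^{1/m}+m/n\le C2^{-k\gamma/m}$. By the mean value theorem, the bracket in Proposition 3.1(ii) is at most $Cn^{-1}2^{-k\gamma(m-1)/m}=C2^{-k\gamma}/\nu$. □

### 7.3. Proof of Proposition 4.1

*The family.* Fix $C^\infty$ functions $\chi$ and $\zeta$ with compact support in $(0,1)$, such that

$$0\le\chi\le1,\qquad\chi=1\text{ on }[1/4,3/4],\qquad|\zeta|\le1,\qquad\int\zeta=0,\qquad\zeta\ne0.$$

For $k\in\mathcal K$, put

$$D_k=\Big\lceil2^{k\delta}\max(1,\nu_k2^{-k\delta})^{1/(2\beta+1)}\Big\rceil,\qquad\varepsilon_k=\frac18\Big(\frac{2^{k\delta}}{D_k}\Big)^\beta\le\frac18.$$

Let $\omega=(\omega_{k,j})$ have entries in $\{0,1\}$, for $k\in\mathcal K$ and $1\le j\le D_k$. Define $f_\omega$ on $A$ through its rescaled pieces

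$$h_k(t)=c_0\Big[\chi(t)+\varepsilon_k\sum_{j=1}^{D_k}\omega_{k,j}\,\zeta\big(2D_k(t-\tfrac14)-j+1\big)\Big],$$

the sum being absent for $k\notin\mathcal K$. The $j$-th perturbation is carried by an interval $J_{k,j}\subset I_k$ of length $\ell_k/(2D_k)$. These intervals are disjoint and lie in the middle half of $I_k$.

The seminorm of a sum of smooth functions with disjoint supports is at most twice the largest of their seminorms on $\mathbb R$. Also, $[\chi]_\beta$ and $[\zeta]_\beta$ are bounded uniformly in $\beta\le r+1$. Therefore

$$0\le h_k\le2c_0,\qquad[h_k]_\beta\le C_rc_02^{k\delta\beta},$$

with $C_r$ depending only on $r$. Moreover $F_\omega(x_k)=c_12^{-k\gamma}$, where $c_1=c_0(1-2^{-\gamma})^{-1}\int\chi$.

Choose $c_0$, depending only on $r,\gamma,L$, so that (2) holds and $c_1\le1/2$. Place the remaining mass $1-c_1$ on $(1,\infty)$ as a dilated multiple of $\chi$, the same for all $\omega$. Let $\mathcal F_0=\{f_\omega\}$.

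*One pulse.* Let $\omega$ and $\omega'$ differ only at $(k,j)$, and write $J=J_{k,j}$. Outside $J$, the two densities agree, and so do the two cdfs. On $J$,

$$|f_{\omega'}/f_\omega-1|\le2\varepsilon_k,\qquad|F_{\omega'}-F_\omega|\le\varepsilon_k/2,\qquad\max(F_\omega,F_{\omega'})\le1/2.$$

So the hazard rates $\lambda_\omega=f_\omega/(1-F_\omega)$ and $\lambda_{\omega'}$ agree outside $J$. On $J$, their ratio $y=\lambda_{\omega'}/\lambda_\omega$ satisfies $|y-1|\le4\varepsilon_k\le1/2$. Put $y=1$ outside $J$.

For fixed $N\ge1$, the minimum $Z$ of $N$ variables has density $g_\omega=N\lambda_\omega(1-F_\omega)^N$. Hence

$$\log\frac{g_\omega(z)}{g_{\omega'}(z)}=-\log y(z)+N\int_{J\cap(-\infty,z]}(y-1)\lambda_\omega.$$

By Fubini's theorem, the second term has expectation $\int_J(y-1)g_\omega$ under $g_\omega$. Since $y-1-\log y\le(y-1)^2$ for $y\ge1/2$, the Kullback–Leibler divergence satisfies

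$$\mathrm{KL}(g_\omega,g_{\omega'})=\int_J(y-1-\log y)\,g_\omega\le16\varepsilon_k^2\,\mathbb P_\omega(Z\in J).$$

The constant does not depend on $N$, and the bound is trivial for $N=0$.

*All pulses.* Let $P_\omega$ be the law of $(U,Z_1,\dots,Z_n)$. Given $(U,Z_1,\dots,Z_{i-1})$, the count $N_i$ is fixed. The chain rule therefore yields

$$\mathrm{KL}(P_\omega,P_{\omega'})\le16\varepsilon_k^2\,\mathbb E_\omega\#\{i:Z_i\in J_{k,j}\}.$$

Suppose that $\bar\nu_k\le\nu_k$. The average of this divergence over $\omega$ and $j\le D_k$ is at most $16\varepsilon_k^2\nu_k/D_k$, which is at most $1/4$ by the choice of $D_k$. By the inequalities of Pinsker and Jensen, the corresponding average of the total variation distances $\mathrm{TV}(P_\omega,P_{\omega'})$ is at most $8^{-1/2}<1/2$.

*Reduction to tests.* On $J_{k,j}$, the density $f_\omega$ depends only on $\omega_{k,j}$. Its two possible restrictions are at squared distance

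$$\Delta_k=\frac{c_0^2\varepsilon_k^2\|\zeta\|^2\,2^{-2k\gamma}}{2D_k\ell_k}.$$

Let $\hat\omega_{k,j}$ indicate the restriction closer to $\hat f$ in $\mathbb L^2(J_{k,j})$. Then

$$\|\hat f-f_\omega\mathbb 1_A\|^2\ge\sum_{k,j}\frac{\Delta_k}4\,\mathbb 1\{\hat\omega_{k,j}\ne\omega_{k,j}\}.$$

The two error probabilities of a test between $P_\omega$ and $P_{\omega'}$ add up to at least $1-\mathrm{TV}(P_\omega,P_{\omega'})$. On average over $\omega$, a block with $\bar\nu_k\le\nu_k$ thus has at least $D_k/4$ expected errors. Its contribution to the average risk is at least

$$\frac{\Delta_kD_k}{16}\ge c\,2^{-k\tau}\Big(\frac{2^{k\delta}}{D_k}\Big)^{2\beta}\ge c_2\psi_k(\nu_k).$$

Summing over these blocks proves the proposition. □

*Verification of Remark 4.1.* The piece of $f_\omega$ on $I_k$, extended by zero, is smooth and has seminorm at most $C_rc_02^{-k\gamma}\ell_k^{-1-\beta}2^{k\delta\beta}$. In both cases of the remark, this is at most $Cc_0$ for all $k$. So $[f_\omega]_\beta\le L$ if $c_0$ is small and the piece on $(1,\infty)$ is wide enough. In Example 2 we also have $f_\omega(x)\le2^{2+\gamma}c_0|x|^{-1-\gamma}$ on $A$. In the other case, $f_\omega\le4c_0$ on $A$.

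### 7.4. Proofs of Theorems 4.1 and 4.2

**Lemma 7.1.** *(i) For fixed $a>0$, we have $\sum_{k\ge0}\psi_k(t2^{-ka})\asymp\rho_{\delta+a}(t)$ for $t\ge2$.*

*(ii) For $n\ge2$, there are positive numbers $u_k$ with sum one such that*

$$u_{k+1}\ge2^{-\gamma/2}u_k\quad\text{for all }k,\qquad\sum_{k\ge0}\psi_k(nu_k)\le C\rho^*(n).$$

*The constant is bounded on compact sets of parameters on which $\tau\ne q\delta$.*

*Proof.* (i) Put $\kappa=\delta+a$ and $k^*=\lfloor\kappa^{-1}\log_2t\rfloor$. The sum equals

$$t^{-q}\sum_{k\le k^*}2^{k(q\kappa-\tau)}+\sum_{k>k^*}2^{-k\tau}.$$

The first part has order $\rho_\kappa(t)$. The second has order $t^{-\tau/\kappa}\le C\rho_\kappa(t)$.

(ii) Put $\epsilon=\frac12\min(\gamma,|\tau-q\delta|)$. If $\tau>q\delta$, take $u_k$ proportional to $2^{-\epsilon k}$. The sum is then at most $Cn^{-q}\sum_k2^{-k(\tau-q\delta)/2}$.

If $\tau\le q\delta$, put $k^*=\lfloor\delta^{-1}\log_2n\rfloor$. The terms with $k>k^*$ add up to at most $Cn^{-\tau/\delta}$, whatever the $u_k$. For the other terms there are two cases.

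- If $\tau<q\delta$, take $u_k$ proportional to $2^{-\epsilon|k-k^*|}$. For $k\le k^*$, the $k$-th term is at most $C2^{-k^*\tau}2^{-(k^*-k)(q\delta-\tau)/2}$. These terms add up to at most $Cn^{-\tau/\delta}$.
- If $\tau=q\delta$, take $u_k$ proportional to $2^{-\gamma(k-k^*)_+/2}$. For $k\le k^*$, we have $u_k\ge c/\log n$. Each of these $k^*+1$ terms is at most $C(\log n/n)^q$.

On a compact set of parameters with $\tau\ne q\delta$, the ratios of the geometric series stay away from one. This gives the uniformity. □

*Proof of Theorem 4.1.* The upper bound follows by summing Corollary 3.1 over $k$ and applying Lemma 7.1(i) with $a=\gamma/m$.

For the lower bound, take $\nu_k=n2^{-k\gamma/m}$ in Proposition 4.1. Then $\bar\nu_k\le nF(x_k)^{1/m}\le\nu_k$ for every $k$. Let $\mathcal K$ increase to the set of all indices and apply Lemma 7.1(i). □

*Proof of Theorem 4.2, lower bound.* Given $(U,Z_1,\dots,Z_{i-1})$, the probability that $Z_i\le x_k$ is at most $N_iF(x_k)$. Hence $\bar\nu_k\le B2^{-k\gamma}$. For finite $B$, the preceding argument gives $\mathcal R(n,B)\ge c\rho_{\delta+\gamma}(B)$.

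Every design also satisfies $\sum_k\bar\nu_k\le n$. Taking $\mathcal K=\{k\}$ and $\nu_k=n$ gives $\mathcal R(n,B)\ge c_2\psi_k(n)$ for every $k$. The choice $k=0$ yields $cn^{-q}$. If $\delta>0$, the choice $k=\lceil\delta^{-1}\log_2n\rceil$ yields $cn^{-\tau/\delta}$.

It remains to treat $\tau=q\delta$. Take $\mathcal K=\{k:2^{k\delta}\le\sqrt n\}$, so that $|\mathcal K|\asymp\log n$, and take $\nu_k=2n/|\mathcal K|$. At least half of the $k\in\mathcal K$ satisfy $\bar\nu_k\le\nu_k$. For large $n$, each has $\psi_k(\nu_k)=\nu_k^{-q}$. Thus $\mathcal R(n,B)\ge cn^{-q}(\log n)^{1+q}$.

*Upper bound.* Take $(u_k)$ from Lemma 7.1(ii), and put

$$\mathcal K_1=\{k:nu_k2^{k\gamma}\le B\},\qquad c_3=(1-2^{-\gamma/2})/2.$$

Give each block $k\in\mathcal K_1$ its own batch of $\lfloor c_3nu_k\rfloor$ pulses of intensity $2^{k\gamma}$. This uses at most $n/2$ pulses. The sequence $nu_k2^{k\gamma}$ grows at least by the factor $2^{\gamma/2}$ at each step, so the total intensity is at most $B/2$.

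By Corollary 3.1, the risk on such a block is at most $C\psi_k(\lfloor c_3nu_k\rfloor)$, the estimator being zero if the batch is empty. This is at most $C\psi_k(nu_k)$, by (7) and because $\psi_k$ is constant on $[0,1]$.

If $B<\infty$, add one batch of $\lfloor n/2\rfloor$ pulses of intensity $B/n$, whose total intensity is at most $B/2$. Use it for all the blocks $k\notin\mathcal K_1$. For these blocks $B/n<u_k2^{k\gamma}\le2^{k\gamma}$, so Corollary 3.1 bounds the risk by $C\psi_k(B2^{-k\gamma})$.

Any remaining pulses get intensity zero. Summing over $k$ and applying both parts of Lemma 7.1 completes the proof. □

### 7.5. Proof of Proposition 4.2

Write $\alpha=\tau/(\delta+\gamma)<q$, and choose $c_*>0$ with $q(1-c_*)>\alpha$. Let $1\le\mu\le c_*\log n$. By Corollary 3.1 and Lemma 7.1(i), the blocks with $2^{k\gamma}\ge\mu$ contribute at most $C(n\mu)^{-\alpha}$. The other blocks contribute at most

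$$C\sum_{k:\,2^{k\gamma}<\mu}2^{-k\tau}\Big(\frac{2^{k\delta}e^\mu}n\Big)^q\le C(\log n)^{q\delta/\gamma}n^{-q(1-c_*)}=o\big((n\log n)^{-\alpha}\big).$$

This proves both upper bounds. Theorem 4.2 with $B=n\mu$ gives $\mathcal R_\mu(n)\ge c(n\mu)^{-\alpha}$ for $\mu\ge1$.

Finally, put $c_4=c_12^{-\gamma}$. If $\mu\le c_4^{-1}\log n$, Theorem 4.2 with $B=c_4^{-1}n\log n$ gives $\mathcal R_\mu(n)\ge c(n\log n)^{-\alpha}$. If $\mu>c_4^{-1}\log n$, apply Proposition 4.1 with $\mathcal K=\{0\}$ and $\nu_0=1$. Since $\bar\nu_0\le ne^{-\mu F(x_1)}=ne^{-c_4\mu}\le1$, we get $\mathcal R_\mu(n)\ge c_2$. □

### 7.6. Proof of Theorem 5.1

Write $b(\mathbf D)=\|f\mathbb 1_A-f_{\mathbf D}\|^2$, and fix $\mathbf D\in\mathcal D$. Until the last step, constants depend only on $r$. We take $n_0$ so that $K\le n/4$ and $p\ge n/(12K+12)$ for $n\ge n_0$.

*Step 1: the intensities.* Let $\Omega_1$ be the event that, for all $k<K$ and $0\le i\le K$, the proportion of the first batch of intensity $2^i$ that exceeds $x_k$ is within $1/10$ of its mean $\exp(-2^iM_k)$. By Hoeffding's inequality,

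$$\mathbb P(\Omega_1^c)\le2K(K+1)e^{-p/50}.$$

On $\Omega_1$, this proportion is at least $1/4$ if $2^iM_k\le1$, and less than $1/4$ if $2^iM_k>2$. Therefore, on $\Omega_1$,

$$\hat\mu_kM_k\le2,\qquad1/\hat\mu_k\le2\max(M_k,2^{-K}).\tag{13}$$

Since $\ell_k\ge2^{-K}$ and $D_k\le n$, it follows that, on $\Omega_1$,

$$V(\mathbf D)\le\frac8n\Big(\sum_{k<K}M_k\sqrt{D_k/\ell_k}\Big)^2+8K^22^{-K}.\tag{14}$$

The last term is at most $C/n$.

Let $\Omega_2$ be the event that, for every $k<K$, the second and third batches of intensity $\hat\mu_k$ each contain an observation exceeding $x_k$. By (13),

$$\mathbb P(\Omega_1\cap\Omega_2^c)\le2K\exp(-pe^{-2}).$$

Since $\hat\mu_k\ge1$, the weights in (5) add up to at most $1+\log n$. By (4), we always have $\|\tilde f\|^2\le K\Phi n2^K(1+\log n)^2$. This is $\exp(O(\log^2n))$, while $p\ge cn/\log^2n$. So the complement of $\Omega_1\cap\Omega_2$ contributes at most $C(1+\|f\mathbb 1_A\|^2)/n$ to the risk.

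*Step 2: the second stage.* Condition on Stage 1, and suppose that $\Omega_1$ holds. Proposition 3.1(i), (13) and the definition of $n_k$ give

$$\mathbb E\big[\|\tilde f-f\mathbb 1_A\|^2\,\big|\,\text{Stage 1}\big]\le b(\hat{\mathbf D})+12e^2\Phi\sum_{k:\,\hat D_k>0}\frac{\hat D_k\sigma_k^2}{n_k}\le b(\hat{\mathbf D})+48e^2\Phi\,V(\hat{\mathbf D}).\tag{15}$$

*Step 3: the squared norms.* Now condition only on the first batches, and suppose that $\Omega_1$ holds. Write $\mathbb E_1$ for this conditional expectation.

Consider the pairs $\iota=(k,D)$, with $k<K$ and $D\le n$ a power of two. Let $E_\iota$ be the orthogonal complement of $S_{k,\lfloor D/2\rfloor}$ in $S_{k,D}$, and fix an orthonormal basis of $E_\iota$. Let $a_\iota$ be the vector of coefficients of $f_k$ in this basis. Let $\xi^{(2)}_\iota$ and $\xi^{(3)}_\iota$ be the vectors of the terms $\xi(\varphi)$ in (10), for the second and third batches of intensity $\hat\mu_k$. Put

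$$\theta_\iota=|a_\iota|^2,\qquad\check\theta_\iota=(a_\iota+\xi^{(2)}_\iota)\cdot(a_\iota+\xi^{(3)}_\iota),\qquad v_\iota=D\sigma_k^2/n.$$

The two noise vectors are conditionally independent and centred, with the same covariance matrix $\Sigma_\iota$. If $s_\iota$ is the Frobenius norm of $\Sigma_\iota$, then

$$\mathbb E_1(\check\theta_\iota-\theta_\iota)^2=2a_\iota^\top\Sigma_\iota a_\iota+s_\iota^2\le2\theta_\iota s_\iota+s_\iota^2.$$

Completing the basis of $E_\iota$ to a basis of $S_{k,D}$ can only increase the Frobenius norm. By (11), (13), (4) and the Cauchy–Schwarz inequality on each cell,

$$s_\iota^2\le\iint\Pi_{k,D}(x,y)^2(f\eta)(x)(f\eta)(y)\,dx\,dy\le\frac{CD^2}{\hat\mu_k^2p^2\ell_k^2}\sum_{\text{cells }J}\Big(\int_Jf\Big)^2\le\frac{CD\sigma_k^2}{p^2}\|f_k\|^2.$$

Hence

$$s_\iota^2/v_\iota\le CK^2\|f_k\|^2/n.\tag{16}$$

Define $W_\iota=(|\check\theta_\iota-\theta_\iota|-\theta_\iota/2-v_\iota)_+$ and $W=\sum_\iota W_\iota$. Since $(|x|-t)_+\le x^2/(4t)$ for $t>0$,

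$$\mathbb E_1W_\iota\le\frac{2\theta_\iota s_\iota+s_\iota^2}{2\theta_\iota+4v_\iota}\le\min(\theta_\iota,v_\iota)+\frac{5s_\iota^2}{4v_\iota}.$$

Indeed, $2\theta_\iota s_\iota/(2\theta_\iota+4v_\iota)$ is at most $\min(\theta_\iota,v_\iota)$ if $s_\iota\le v_\iota$, and at most $s_\iota\le s_\iota^2/v_\iota$ otherwise.

Let $\mathcal I$ be the set of pairs $(k,D)$ with $1\le D\le D_k$. Then

$$\sum_{\iota\notin\mathcal I}\theta_\iota\le b(\mathbf D),\qquad\sum_{\iota\in\mathcal I}v_\iota\le\frac2n\sum_{k<K}D_k\sigma_k^2\le2V(\mathbf D).\tag{17}$$

There are at most $1+\log_2n$ pairs for each $k$. Together with (16) and (17), this gives

$$\mathbb E_1W\le b(\mathbf D)+2V(\mathbf D)+C\|f\mathbb 1_A\|^2\frac{\log^5n}n.\tag{18}$$

*Step 4: the selected model.* Define $\hat{\mathcal I}$ from $\hat{\mathbf D}$ in the same way, so that (17) also holds for $\hat{\mathcal I}$ and $\hat{\mathbf D}$. On $\Omega_1\cap\Omega_2$, the middle term of (10) vanishes for the batches used in (8). The sum of inner products in (8) then equals $\sum_{\mathcal I}\check\theta_\iota$ at $\mathbf D$ and $\sum_{\hat{\mathcal I}}\check\theta_\iota$ at $\hat{\mathbf D}$. By minimality,

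$$\sum_{\mathcal I\setminus\hat{\mathcal I}}\check\theta_\iota+3V(\hat{\mathbf D})\le\sum_{\hat{\mathcal I}\setminus\mathcal I}\check\theta_\iota+3V(\mathbf D).$$

Insert the bounds $\theta_\iota/2-v_\iota-W_\iota\le\check\theta_\iota\le3\theta_\iota/2+v_\iota+W_\iota$ and use (17). We obtain

$$\frac12\sum_{\mathcal I\setminus\hat{\mathcal I}}\theta_\iota+V(\hat{\mathbf D})\le\frac32b(\mathbf D)+5V(\mathbf D)+W.$$

Since $b(\hat{\mathbf D})\le b(\mathbf D)+\sum_{\mathcal I\setminus\hat{\mathcal I}}\theta_\iota$, it follows that

$$b(\hat{\mathbf D})+2V(\hat{\mathbf D})\le4b(\mathbf D)+10V(\mathbf D)+2W.$$

Combining this with (15), (18), (14) and the bound for the exceptional events in Step 1 proves (9).

*Step 5: the rate.* Let $f\in\mathcal F$. Take $(u_k)$ from Lemma 7.1(ii), and put $D_k=D_k(nu_k)\le n$ as in Section 7.2. By the Cauchy–Schwarz inequality and (3),

$$\frac1n\Big(\sum_{k<K}M_k\sqrt{D_k/\ell_k}\Big)^2\le\sum_{k<K}\frac{M_k^2D_k}{\ell_knu_k}\le C\sum_{k<K}2^{-k\tau}\frac{D_k}{nu_k}.$$

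By (12), the minimum in (9) is at most $C\sum_k\psi_k(nu_k)+C2^{-K\tau}$. The sum is at most $C\rho^*(n)$. Since $q<1$, both $2^{-K\tau}$ and the remainder in (9) are at most $Cn^{-q}\le C\rho^*(n)$. All these constants are bounded on the compact sets of Lemma 7.1(ii). □

### 7.7. Proof of Theorem 5.2

For a nonsequential design, the law of $(N_1,\dots,N_n)$ does not depend on $f$, and

$$\mathbb E_f\#\{i:Z_i\in I_k\}=\sum_{i=1}^n\mathbb E\big[(1-F(x_{k+1}))^{N_i}-(1-F(x_k))^{N_i}\big].$$

All the families of Proposition 4.1 have $F(x_k)=c_12^{-k\gamma}$, with $c_1$ independent of $\beta$, $\delta$, $\mathcal K$ and $(\nu_k)$. The numbers $\bar\nu_k$ are therefore the same for all these families, and their sum is at most $n$.

Put $n'=n/\log n$. For large $n$, at least $c\log n$ integers $k\ge1$ satisfy $k^{-1}\log_2n'\in[\delta_1,\delta_2]$. One of them has $\bar\nu_k\le C_1n'$, for a constant $C_1\ge1$. For this $k$, choose $\delta=k^{-1}\log_2n'$, so that $2^{k\delta}=n'$.

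Apply Proposition 4.1 to $\mathcal F(\beta(\delta),\gamma,\delta,L)$, with $\mathcal K=\{k\}$ and $\nu_k=C_1n'$. The maximal risk is at least

$$c_2\psi_k(C_1n')\ge\frac{c_2}{C_1}\,2^{-k\tau}=\frac{c_2}{C_1}\Big(\frac n{\log n}\Big)^{-\tau/\delta}.\qquad\square$$
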